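# Sharp Lip(γ) Bounds for Neural Vector Fields: The Layers Add in Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Applying the Log-ODE method to a neural controlled differential equation requires control of the $\mathrm{Lip}(\gamma)$ norm of a neural network. This paper determines the largest such norm among SiLU networks with prescribed bounds on their weights and biases, provided the bias bounds are at least $4$ and the hidden widths are at least $2$. The result covers every $\gamma>1$, every depth, and every sequence of weight bounds, and is exact up to a factor $C^\gamma$ with $C$ an absolute constant. Existing derivative estimates are governed by the sum of the Lipschitz bounds of the partial networks, whereas the correct quantity is their Euclidean norm. For $m$ layers with Lipschitz bound $1$, this lowers the growth of the $j$th derivative from $m^{j-1}$ to the optimal $m^{(j-1)/2}$. An explicit error bound for the Log-ODE method at every truncation depth follows.

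## 1 Introduction

### 1.1 Neural Vector Fields

A neural controlled differential equation (NCDE) evolves a hidden state according to

$$h_t=h_0+\int_0^t f(h_s)\,\mathrm dX_s,\tag{1}$$

where $X$ is a path in $\mathbb R^v$ and $f:\mathbb R^d\to\mathbb R^{d\times v}$ is a neural network (Kidger et al., 2020). Log-NCDEs approximate (1) using iterated Lie brackets of $f$ (Walker et al., 2024; see also Walker, 2026). Their accuracy therefore depends on the higher derivatives of the network.

Theorem 3.1 of Walker et al. (2024) concerns a fully connected neural network (FCNN) with $m$ layers and SiLU activations. It states that, on the cube $[-1,1]^d$,

$$\|f\|_{\mathrm{Lip}(2)}\le C\,P_{m!}\big(\{\|W^i\|_2,\|b^i\|_2\}_{i=1}^m\big),\tag{2}$$

where $P_{m!}$ is a polynomial of degree $m!$ and $C$ depends on the input dimension, width, and depth. Those authors give the lack of an analogue for $\gamma>2$ as one of two reasons for restricting Log-NCDEs to truncation depth two.

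### 1.2 Derivative Bounds for Neural Networks

Estimates stronger than (2) are available in other parts of the literature. Let $p_i$ be the product of the Lipschitz bounds of the first $i$ layers. Singla & Feizi (2020), Srinivas et al. (2022), and Entesari et al. (2024) bound the second derivative by adding one contribution per layer. Keller et al. (2025) treat mixed derivatives of every order using row-sum norms of the weights.

The closest result to ours is the spectral norm version due to Dick et al. (2026, Theorem 1 and Corollary 2). It bounds mixed partial derivatives of order $j$ by an expression of the form

$$j!\;p_m\Big(C\sum_{i=1}^m p_i\Big)^{j-1}.\tag{3}$$

When every $p_i=1$, this grows like $m^{j-1}$. Dick et al. obtain the same power of the depth, with high probability, for wide random $\tanh$ networks.

For wide scalar-input networks at a critical random initialisation, Singh & Singh (2026) find that the mean squares of the second and third derivatives grow like $m$ and $m^2$. These are average-case statements, and give no bound for arbitrary weights.

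### 1.3 Contributions

This paper shows that $\sum_i p_i$ in (3) can be replaced by $(\sum_i p_i^2)^{1/2}$, and that only the constant can be improved after that. The upper bound controls the whole derivative tensor in the Euclidean tensor norm, with no dependence on any dimension. The lower bound holds for every sequence of weight bounds, and includes the factorial growth in the order of differentiation.

Section 3.1 gives the resulting two-sided estimate for the $\mathrm{Lip}(\gamma)$ norm of SiLU networks. Section 3.2 treats other activation functions, and Section 3.3 applies the estimates to the Log-ODE method.

## 2 Mathematical Background

### 2.1 Tensor Norms

Vectors and tensors carry the Euclidean norm $|\cdot|$, and $\|\cdot\|$ denotes the operator norm of a linear map. Matrix-valued network outputs are treated as vectors. The derivative $D^jf(x)$ is a linear map on $(\mathbb R^d)^{\otimes j}$. For example, if $f$ is scalar, then $\|D^2f(x)\|$ is the Frobenius norm of its Hessian.

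Our upper bounds remain valid for any larger tensor norm, such as the projective norm. Our lower bounds only test derivatives on $e_1^{\otimes j}$, so they hold for every cross norm.

### 2.2 Lip(γ) Functions

Throughout, $\gamma=k+\alpha>1$, with $k$ an integer and $\alpha\in(0,1]$.

**Definition 2.1** (Stein, 1970). Let $f\in C^k(\mathbb R^d,\mathbb R^n)$ and let $\Sigma\subset\mathbb R^d$ be closed. The norm $\|f\|_{\mathrm{Lip}(\gamma,\Sigma)}$ is the least $M$ such that, for all $x,y\in\Sigma$ and $0\le j\le k$,

$$\|D^jf(x)\|\le M,\qquad \Big\|D^jf(y)-\sum_{l=0}^{k-j}\frac{D^{j+l}f(x)[\,\cdot\otimes(y-x)^{\otimes l}]}{l!}\Big\|\le M|y-x|^{\gamma-j}.$$

When $\Sigma$ is omitted, it is $[-1,1]^d$.

### 2.3 Fully Connected Neural Networks

**Definition 2.2.** An FCNN of depth $m$ is a map $f=L^m\circ\cdots\circ L^1$, where

$$L^i(y)=\sigma_i(W^iy+b^i),\qquad W^i\in\mathbb R^{n_i\times n_{i-1}},\qquad n_0=d,$$

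and $\sigma_i$ acts on each coordinate. Its hidden widths are $n_1,\dots,n_{m-1}$. It is a SiLU network if every $\sigma_i(x)=x/(1+e^{-x})$.

**Definition 2.3.** Let $\kappa>0$, $\Lambda\ge0$, and let $K\ge3$ be an integer. A function $\sigma\in C^K(\mathbb R)$ has type $(\kappa,\Lambda,K)$ if

$$|\sigma'|\le\kappa\qquad\text{and}\qquad|\sigma^{(l)}|\le\kappa\,l!\,\Lambda^{l-1}\quad\text{for }3\le l\le K.$$

For every $K$, the identity has type $(1,0,K)$, $\tanh$ has type $(1,2/\pi,K)$, and SiLU has type $(\kappa,1/\pi,K)$ with $\kappa=\max|\mathrm{SiLU}'|\approx1.0998$. See Appendix A.1.

### 2.4 The Log-ODE Method

For $a\in\mathbb R^v$, let $V_a$ denote differentiation along the vector field $f(\cdot)a$. Define a linear map $\bar f$ on tensors by $\bar f(a_1\otimes\cdots\otimes a_n)=V_{a_1}\cdots V_{a_n}I$, where $I$ is the identity on $\mathbb R^d$.

The signature $S=(1,S_1,S_2,\dots)$ of a continuous path $X:[0,T]\to\mathbb R^v$ of finite length has terms

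$$S_n=\int_{0<t_1<\dots<t_n<T}\mathrm dX_{t_1}\otimes\cdots\otimes\mathrm dX_{t_n}.$$

The degree $n$ term $\lambda_n$ of $\log S$ is a Lie polynomial (Chen, 1957). The depth-$N$ Log-ODE method approximates $h_T$ by $\tilde h_1$, where $\tilde h$ starts at $h_0$ and follows the vector field $\sum_{n\le N}\bar f(\lambda_n)$.

## 3 Results

### 3.1 Lip(γ) Neural Networks

Fix an architecture and numbers $w_i>0$ and $\beta_i\ge0$. Let $\mathcal F$ be the set of SiLU networks with $\|W^i\|\le w_i$ and $|b^i|\le\beta_i$ for all $i$. With $\kappa=\max|\mathrm{SiLU}'|$, define

$$p_i=\prod_{j\le i}\kappa w_j,\qquad P=p_m,\qquad Q=\Big(\sum_{i=1}^mp_i^2\Big)^{1/2},\tag{4}$$

$$B=\sqrt d\prod_{j=1}^mw_j+\sum_{i=1}^m\beta_i\prod_{j>i}w_j,\qquad E_\gamma=P\max\{1,\gamma Q\}^{\gamma-1}.$$

**Theorem 3.1.** *For every $\gamma>1$ and $f\in\mathcal F$,*

$$\|f\|_{\mathrm{Lip}(\gamma)}\le\max\{B,\;3^\gamma E_\gamma\}.\tag{5}$$

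*Conversely, there is an absolute constant $c>0$ such that, if every hidden width is at least $2$ and every $\beta_i\ge4$, then*

$$\sup_{f\in\mathcal F}\|f\|_{\mathrm{Lip}(\gamma)}\ge\max\{\tfrac34B,\;c^\gamma E_\gamma\}.\tag{6}$$

*Proof.* See Appendix C. ∎

Suppose that $w_i=w$ and $\beta_i=\beta\ge4$ for all $i$. For fixed $w$ and $\gamma$, as $m\to\infty$,

$$E_\gamma\asymp\begin{cases}(\kappa w)^m,&\kappa w<1,\\ m^{(\gamma-1)/2},&\kappa w=1,\\ (\kappa w)^{\gamma m},&\kappa w>1.\end{cases}$$

In the middle case $w<1$, so $B$ stays bounded. The largest $\mathrm{Lip}(\gamma)$ norm then has exact order $m^{(\gamma-1)/2}$, which is $\sqrt m$ for the norm in (2).

Theorem 3.1 also settles the degree of the polynomial in (2). For integer $\gamma$, the right side of (5) is at most $B+3^\gamma P(1+\gamma\sum_ip_i)^{\gamma-1}$, a polynomial of degree $\gamma m$ in the $w_i$ and $\beta_i$. This degree is also accessible from (3). Letting $w\to\infty$ in (6) shows that no smaller degree is possible. Hence the optimal degree in (2) is $2m$. This is below $m!$ for $m\ge4$, while for $m\le2$ the stated degree $m!$ must be raised.

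### 3.2 General Activation Functions

The upper bound is a special case of the following estimate, which places no restriction on the inputs, biases, or widths.

**Theorem 3.2.** *Let $f$ be an FCNN in which $\sigma_i$ has type $(\kappa_i,\Lambda_i,K)$ and $\|W^i\|\le w_i$, with $w_i>0$. Set*

$$p_i=\prod_{j\le i}\kappa_jw_j,\qquad P=p_m,\qquad R=8\Big(\sum_{i=1}^m(\Lambda_ip_i/\kappa_i)^2\Big)^{1/2}.$$

*Then, for all $x\in\mathbb R^d$ and $1\le j\le K$,*

$$\|D^jf(x)\|\le j!\,P\,R^{j-1}.\tag{7}$$

*Furthermore, for $1<\gamma\le K$ and every closed set $\Sigma$,*

$$\|f\|_{\mathrm{Lip}(\gamma,\Sigma)}\le\max\Big\{\sup_\Sigma|f|,\;2P\max\{1,\gamma R\}^{\gamma-1}\Big\}.\tag{8}$$

*Proof.* See Appendix B. ∎

For SiLU networks, $R=8Q/(\pi\kappa)\le3Q$. The vector fields in the experiments of Walker et al. (2024) have SiLU hidden layers and a final $\tanh$. They satisfy $|f|\le\sqrt{n_m}$, so (8) bounds their $\mathrm{Lip}(\gamma)$ norm on the whole state space for every $\gamma>1$.

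The dependence on the weights is also optimal for many other activations, including $\tanh$.

**Proposition 3.3.** *Let $\sigma$ be smooth, with bounded derivatives of every positive order. Suppose that $\sigma'(x_*)=\kappa:=\sup|\sigma'|$ and $\sigma'''(x_*)\ne0$ for some $x_*$. Fix an architecture with activation $\sigma$ and hidden widths at least $2$, and define $P,Q$ by (4). Over networks with $\|W^i\|\le w_i$ and arbitrary biases, the supremum of the $\alpha$-Hölder constant of $D^kf$ on $\mathbb R^d$ is comparable to $PQ^{\gamma-1}$, with constants depending only on $\sigma$ and $\gamma$.*

*Proof.* See Appendix C.5. ∎

### 3.3 Accuracy of the Log-ODE Method

General error estimates for the Log-ODE method are given by Boutaib et al. (2014). Combining (7) with the complex-analytic argument of backward error analysis (Benettin & Giorgilli, 1994) gives an estimate that is explicit in the weights and the truncation depth.

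**Corollary 3.4.** *Let the vector field in (1) satisfy the hypotheses of Theorem 3.2 for every $K$, with the same constants and $R>0$. Let $X$ have length $\ell$ on $[0,T]$ and set $\omega=P+R|f(h_0)|$. If $N\ge1$ and $24N\omega\ell<1$, then the depth-$N$ Log-ODE approximation satisfies*

$$|h_T-\tilde h_1|\le\frac{7\omega\ell}{R}\,(24N\omega\ell)^N.$$

*Proof.* See Appendix D. ∎

For a SiLU network with $\kappa w_i=1$ and $|f(h_0)|$ bounded, this permits intervals on which the path has length of order $1/(N\sqrt m)$. The same argument based on (3) would require length of order $1/(Nm)$.

### 3.4 Limitations

The numerical constants have not been optimised, and $c$ is small. The gain over (3) arises when many of the $p_i$ have comparable size. If they grow or decay geometrically, the two upper bounds have the same order, and the new information is the lower bound.

The lower bound uses biases to place neurons where SiLU is steepest, so sharpness is not claimed when $\beta_i<4$. Finally, our results concern regularity. They do not reduce the cost of computing iterated Lie brackets.

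## 4 Discussion

The estimate (3) allows a neuron to have maximal slope and maximal curvature at once. This cannot happen when $\sigma'''$ is bounded, since $\sigma''$ is then small wherever $|\sigma'|$ is nearly maximal. A neuron that creates curvature must also damp the signal passing through it. In a suitable norm on Taylor polynomials, the damping absorbs the quadratic term. A layer then increases a norm $s$ by a relative amount $O(s^2)$ in place of $O(s)$, which produces the sum of squares in $Q$.

Some smoothness beyond a Lipschitz derivative is necessary. The ELU activation equals $x$ for $x\ge0$ and $e^x-1$ for $x<0$. Both it and its derivative are $1$-Lipschitz, but its $m$-fold iterate has left second derivative $m$ at the origin. Thus no argument using only the Lipschitz constants of the layers and their Jacobians can give the rate $\sqrt m$.

The exponents $1/2$ and $1$ for the second and third derivatives agree with the root mean square growth found by Singh & Singh (2026), although their normalisation of the weights is different.

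## 5 Conclusion

The worst-case $\mathrm{Lip}(\gamma)$ norm of a SiLU network is governed by three numbers, $B$, $P$, and $Q$, all computable from the norms of its parameters. This supplies a sharp regularity estimate for Log-NCDEs of any truncation depth. Natural next steps are to determine the worst case for small biases, and to test $PQ^{\gamma-1}$ as a training penalty.

## A Additional Mathematical Details

### A.1 The SiLU Activation

**Lemma A.1.** *Let $\sigma=\mathrm{SiLU}$.*

1. *For $l\ge2$, $|\sigma^{(l)}|\le l!\,\pi^{1-l}$.*
2. *There is $x_*\in(0,5/2)$ with $\sigma'(x_*)=\max|\sigma'|=\kappa>1$ and $\sigma'''(x_*)<0$.*
3. *For odd $l\ge3$, there is $b\in[0,1]$ with $|\sigma^{(l)}(b)|\ge l!\,\pi^{-l-1}$.*

*Proof.* Let $\zeta_n=(2n+1)\pi$. The partial fraction expansion of $\tanh$ gives

$$\sigma(x)=\frac x2+\frac x2\tanh\frac x2=\frac x2+\sum_{n\ge0}\frac{2x^2}{x^2+\zeta_n^2}.\tag{9}$$

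The $n$th summand is $2-2\zeta_n\operatorname{Im}(x-\mathrm i\zeta_n)^{-1}$. For $l\ge2$, it follows that $|\sigma^{(l)}|\le2\,l!\sum_n\zeta_n^{-l}\le2\,l!\,\pi^{-l}\pi^2/8$. This proves the first claim.

With $s=(1+e^{-x})^{-1}$, we have $\sigma''(x)=s(1-s)(2-x\tanh(x/2))$. The even function $x\tanh(x/2)$ has positive derivative for $x>0$ and exceeds $2$ at $5/2$. Hence $\sigma''$ has exactly two zeros $\pm x_*$, with $0<x_*<5/2$ and $\sigma'''(x_*)<0$. The function $\sigma'$ increases between these zeros and decreases elsewhere. It tends to $1$ at $+\infty$ and satisfies $\sigma'(x)+\sigma'(-x)=1$. The second claim follows.

For odd $l\ge3$, (9) gives $\sigma^{(l)}(0)=0$ and $|\sigma^{(l+1)}(0)|\ge2(l+1)!\,\pi^{-l-1}$. Taking $b=2/(l+2)$, Taylor's theorem and the first claim give

$$|\sigma^{(l)}(b)|\ge\pi^{-l-1}\big(2(l+1)!\,b-\tfrac12(l+2)!\,b^2\big)=\pi^{-l-1}(l+1)!\,b\ge l!\,\pi^{-l-1}.\qquad∎$$

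Similarly, $\tanh x=\sum_n2\operatorname{Re}(x-\mathrm i\zeta_n/2)^{-1}$ gives $|\tanh^{(l)}|\le2\,l!\sum_n(2/\zeta_n)^{l+1}\le l!\,(2/\pi)^{l-1}$ for $l\ge1$.

### A.2 Coefficients of Power Series

We write $[t^l]G$ for the coefficient of $t^l$ in the Taylor series of $G$ at zero, and $G^j$ for the $j$th power of $G$. Two classical results are needed.

**Lagrange inversion** (Stanley, 1999, Theorem 5.4.2). If $G(t)=t+O(t^2)$ has compositional inverse $H$, then

$$[t^l]G^j=\frac jl\,[u^{l-j}]\Big(\frac u{H(u)}\Big)^l,\qquad1\le j\le l.\tag{10}$$

**Bernstein's inequality** (DeVore & Lorentz, 1993, Chapter 4). A polynomial of degree at most $l$ that is bounded by $M$ on $[-1,1]$ is bounded by $M\rho^l$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\rho$. For $\rho=3$, this ellipse contains the closed unit disc. By Cauchy's estimate, every coefficient of the polynomial is then at most $3^lM$ in modulus.

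## B Proof of Theorem 3.2

The proof tracks a single norm of the Taylor polynomial through the network. It refines the classical method of majorants, which Dick et al. (2026) also use. The first lemma constructs the norm and the second describes the effect of an activation.

### B.1 A Norm on Taylor Polynomials

Let $\mathcal A$ be the space of polynomials $\phi(z)=\sum_{j=1}^K\langle\phi_j,z^{\otimes j}\rangle$ on $\mathbb R^d$, where each $\phi_j$ is a symmetric tensor. Products in $\mathcal A$ are truncated at degree $K$. Following the standard construction of weighted convolution algebras, we give $\mathcal A$ the Hilbert norm

$$\|\phi\|_{\mathcal A}^2=\sum_{j=1}^K\frac{|\phi_j|^2}{a_j},\qquad a_1=1,\qquad a_j=\sum_{i=1}^{j-1}a_ia_{j-i}.$$

The $a_j$ are the Catalan numbers. Since $a_2=1$ and $a_{j+1}\le4a_j$, we have $a_j\le4^{j-2}$ for $j\ge2$.

For $\phi=(\phi^1,\dots,\phi^n)\in\mathcal A^n$ and $u\in\mathbb R^n$, define

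$$u\cdot\phi=\sum_qu_q\phi^q,\qquad\|\phi\|_*=\sup_{|u|\le1}\|u\cdot\phi\|_{\mathcal A}.$$

Let $\odot$ denote coordinatewise multiplication.

**Lemma B.1.** *For $\phi,\psi\in\mathcal A^n$ and any matrix $W$ with $n$ columns,*

$$\|W\phi\|_*\le\|W\|\,\|\phi\|_*,\qquad\|\phi\odot\psi\|_*\le\|\phi\|_*\|\psi\|_*.$$

*Proof.* The first inequality follows from $u\cdot W\phi=(W^Tu)\cdot\phi$.

For the second, we first show that multiplication is a contraction from the Hilbert tensor product $\mathcal A\otimes\mathcal A$ to $\mathcal A$. An element $\xi$ with components $\xi_{i,l}$ of bidegree $(i,l)$ has squared norm $\sum_{i,l}|\xi_{i,l}|^2/(a_ia_l)$. The degree $j$ component of its image is the symmetrisation of $\sum_{i+l=j}\xi_{i,l}$. Symmetrisation is an orthogonal projection, and the Cauchy–Schwarz inequality gives

$$\frac1{a_j}\Big|\sum_{i+l=j}\xi_{i,l}\Big|^2\le\sum_{i+l=j}\frac{|\xi_{i,l}|^2}{a_ia_l}.$$

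Summing over $j\le K$ proves the contraction property.

We now argue as in Schur's inequality for Hadamard products. The map $T_\phi:u\mapsto u\cdot\phi$ has operator norm $\|\phi\|_*$. The polynomial $u\cdot(\phi\odot\psi)$ is the image under multiplication of

$$(T_\phi\otimes T_\psi)\Big(\sum_qu_q\,e_q\otimes e_q\Big),$$

which has norm at most $\|\phi\|_*\|\psi\|_*|u|$. ∎

### B.2 The Effect of One Activation

Fix $x\in\mathbb R^d$ and $r>0$. For $g\in C^K(\mathbb R^d,\mathbb R^n)$, let $Jg\in\mathcal A^n$ be the degree $K$ Taylor polynomial at zero of $z\mapsto g(x+rz)-g(x)$. The degree $j$ component of $u\cdot Jg$ is $r^jD^jg(x)^*u/j!$. Therefore,

$$\|D^jg(x)\|\le j!\,\sqrt{a_j}\,r^{-j}\,\|Jg\|_*.\tag{11}$$

**Lemma B.2.** *Let $\sigma$ have type $(\kappa,\Lambda,K)$ with $\Lambda>0$. If $\|Jg\|_*\le s\le1/(3\Lambda)$, then*

$$\|J(\sigma\circ g)\|_*\le\kappa s\,(1+3\Lambda^2s^2).$$

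*Proof.* We use the Landau–Glaeser inequality (Glaeser, 1963): if $\varphi\ge0$ and $|\varphi''|\le M$ on $\mathbb R$, then $(\varphi')^2\le2M\varphi$. It holds because $\varphi(y)+t\varphi'(y)+Mt^2/2\ge0$ for every $t$. Applying it to $\kappa\pm\sigma'$ with $M=6\kappa\Lambda^2$ gives

$$(\sigma'')^2\le12\Lambda^2\kappa(\kappa-|\sigma'|)\le12\Lambda^2\big(\kappa^2-(\sigma')^2\big).\tag{12}$$

Let $|u|\le1$ and set $u^{(l)}=\sigma^{(l)}(g(x))\odot u$. Applying (12) in each coordinate, and using Definition 2.3,

$$|u^{(1)}|^2+\frac{|u^{(2)}|^2}{12\Lambda^2}\le\kappa^2,\qquad|u^{(l)}|\le\kappa\,l!\,\Lambda^{l-1}\quad(3\le l\le K).$$

Composition of Taylor polynomials gives

$$u\cdot J(\sigma\circ g)=\sum_{l=1}^K\frac1{l!}\,u^{(l)}\cdot(Jg)^{\odot l}.$$

By Lemma B.1, followed by the Cauchy–Schwarz inequality for the first two terms,

$$\begin{aligned}\|u\cdot J(\sigma\circ g)\|_{\mathcal A}&\le|u^{(1)}|s+\tfrac12|u^{(2)}|s^2+\kappa s\sum_{l\ge3}(\Lambda s)^{l-1}\\&\le\kappa s\sqrt{1+3\Lambda^2s^2}+\tfrac32\kappa s\,\Lambda^2s^2\\&\le\kappa s(1+3\Lambda^2s^2).\qquad∎\end{aligned}$$

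### B.3 Proof of Theorem 3.2

The case $j=1$ of (7) is the chain rule. For $j\ge2$, we may assume that every $\Lambda_i>0$, by increasing these constants and passing to the limit afterwards.

Set $q_i=\Lambda_ip_i/\kappa_i$, $\Theta^2=\sum_iq_i^2$, and $r=1/(4\Theta)$, so that $R=2/r$. Define

$$\tau_0=r,\qquad\tau_i=\tau_{i-1}(1+3q_i^2\tau_{i-1}^2).$$

As in the classical analysis of the iterated sine (de Bruijn, 1958, Chapter 8), we consider $\tau_i^{-2}$. The inequality $(1+3y)^{-2}\ge1-6y$ for $y\ge0$ gives $\tau_i^{-2}\ge\tau_{i-1}^{-2}-6q_i^2$. Hence, for all $i$,

$$\tau_i^{-2}\ge16\Theta^2-6\Theta^2=10\Theta^2.\tag{13}$$

Let $f_i=L^i\circ\cdots\circ L^1$, with $f_0$ the identity and $p_0=1$. We claim that $\|Jf_i\|_*\le p_i\tau_i$. There is equality for $i=0$. If the claim holds for $i-1$, then Lemma B.1 gives

$$\|J(W^if_{i-1}+b^i)\|_*\le s:=p_i\tau_{i-1}/\kappa_i.$$

By (13), $\Lambda_is=q_i\tau_{i-1}<1/3$. Lemma B.2 now proves the claim for $i$.

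Since $\tau_m\le2r$ by (13), and $\sqrt{a_j}\le2^{j-2}$, (11) gives $\|D^jf(x)\|\le j!\,P(2/r)^{j-1}$. This is (7).

We turn to (8). As $j!\le j^{j-1}$, the derivatives of orders $1\le j\le k$ are bounded by $P\max\{1,\gamma R\}^{\gamma-1}$. Writing $M_j=j!\,PR^{j-1}$,

$$\begin{aligned}\|D^kf(y)-D^kf(x)\|&\le(2M_k)^{1-\alpha}\big(M_{k+1}|y-x|\big)^\alpha\\&=2^{1-\alpha}k!\,(k+1)^\alpha PR^{\gamma-1}|y-x|^\alpha\\&\le2P(\gamma R)^{\gamma-1}|y-x|^\alpha,\end{aligned}\tag{14}$$

where the last line uses $k!\le k^{k-1}$ and $k+1\le2k$.

For $j<k$, the remainder in Definition 2.1 equals

$$\int_0^1\frac{(1-t)^{k-j-1}}{(k-j-1)!}\Big(D^kf(x+t(y-x))-D^kf(x)\Big)\big[\,\cdot\otimes(y-x)^{\otimes(k-j)}\big]\,\mathrm dt.$$

Since (14) holds on all of $\mathbb R^d$, this has norm at most $2P(\gamma R)^{\gamma-1}|y-x|^{\gamma-j}$. ∎

## C Proof of Theorem 3.1

Most of the work lies in the lower bound. We first reduce to compositions of odd functions of one variable. We then show that each odd Taylor coefficient of such a composition can be made large, and convert this into a bound on the Hölder constant. Until Appendix C.5, $\sigma$ is SiLU.

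### C.1 Networks of Width Two

For $|b|\le5/2$, define the odd function

$$\varphi_b(t)=\frac1{\sqrt2}\Big[\sigma\Big(b+\frac t{\sqrt2\,\kappa}\Big)-\sigma\Big(b-\frac t{\sqrt2\,\kappa}\Big)\Big].$$

For odd $l$,

$$[t^l]\varphi_b=\sqrt2\,(\sqrt2\,\kappa)^{-l}\,\sigma^{(l)}(b)/l!.\tag{15}$$

For any positive sequence $p=(p_1,\dots,p_m)$, let $\mathcal G(p)$ be the set of compositions

$$G=g_m\circ\cdots\circ g_1,\qquad g_i(t)=p_i^{-1}\varphi_{b_i}(\mu_ip_it),\qquad|b_i|\le5/2,\quad|\mu_i|\le1.$$

Choosing every $b_i=x_*$ and $\mu_i=1$ gives a distinguished element $G_p$. Its factors are odd with derivative $1$ at zero, so their cubic coefficients add:

$$G_p(t)=t-\nu|p|^2t^3+O(t^5),\qquad\nu=-\frac{\sigma'''(x_*)}{12\kappa^3}>0.\tag{16}$$

**Lemma C.1.** *Let $G\in\mathcal G(p)$. Then $|[t^j]G|\le(3|p|)^{j-1}$ for all $j\ge1$. If $p$ is given by (4) and the hypotheses of (6) hold, then there is $f\in\mathcal F$ such that the first coordinate $F(t)$ of $f(te_1)$ has odd part $PG(t)/\sqrt2$.*

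*Proof.* Set $p_0=1$ and $w_i=p_i/(\kappa p_{i-1})$, in agreement with (4). With $\mathbf e=(1,-1)^T/\sqrt2$, take

$$W^1=\mu_1w_1\,\mathbf e\,e_1^T,\qquad W^i=\mu_iw_i\,\mathbf e\mathbf e^T\quad(i\ge2),\qquad b^i=(b_i,b_i)^T.$$

Then $\|W^i\|\le w_i$ and $|b^i|\le5/\sqrt2<4$. Induction over the layers gives

$$\langle\mathbf e,f_i(te_1)\rangle=p_i\,(g_i\circ\cdots\circ g_1)(t).$$

The coefficient bound follows from (7), since $R\le3|p|$.

The two outputs have the form $\sigma(b_m\pm y(t))$ with $y$ odd. Hence the odd part of the first output is half their difference, which is $PG(t)/\sqrt2$. Deleting the second output and padding each layer with zeros gives an element of $\mathcal F$. ∎

### C.2 Powers of an Odd Series

The next lemma shows that a cubic coefficient of fixed size forces a sizeable coefficient of $t^l$ in a power $G^j$, where $j$ is smaller than $l$ by a fixed proportion.

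**Lemma C.2.** *For every $\eta\in(0,1]$, there is $\varepsilon\in(0,1)$ with the following property. Let $G(t)=t+G_3t^3+G_5t^5+\cdots$ be a real odd series with all $|G_n|\le1$ and $|G_3|\ge\eta$. For every $l\ge3$, there is an even integer $n$ with $\varepsilon l\le n<l$ such that*

$$\big|[t^l]G^{l-n}\big|\ge\frac\eta{4l}.$$

*Proof.* On $|t|=1/2$, we have $|G(t)-t|\le1/6$. By Rouché's theorem, for $|u|<1/3$ the equation $G(t)=u$ has exactly one root $H(u)$ in $|t|<1/2$, counted with multiplicity. The function $H$ is odd and holomorphic.

Let $\Phi(u)=u/H(u)$, which is $G(t)/t$ evaluated at $t=H(u)$. Then $\Phi$ is even, $|\Phi-1|\le1/3$, and $\Phi(u)=1+G_3u^2+O(u^4)$. Cauchy's estimate gives $|[u^n]\Phi|\le3^{n-1}$ for $n\ge1$. Therefore, for $0\le r\le1/6$,

$$\sum_{n\ge2}|[u^n]\Phi|\,r^n\le4r^2,\qquad\sum_{n\ge4}|[u^n]\Phi|\,r^n\le36r^4.$$

Write $\Phi^l=\sum_nd_nu^n$ and $U(r)=\sum_n|d_n|r^n$. Then $U(r)\le(1+4r^2)^l$ for $r\le1/6$.

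Set $\rho=\eta/1400$, $y=\eta\rho^2/4$, and $\theta=\sqrt{\eta/32}$. Choose $\varepsilon\in(0,1)$, depending only on $\eta$, such that $\theta^{-\varepsilon}(1+y/2)\le1+y$.

At one of the points $u=\rho$ and $u=\mathrm i\rho$, we have $|\Phi(u)|\ge1+\eta\rho^2-36\rho^4\ge1+2y$. Thus $U(\rho)\ge(1+2y)^l$.

The terms of low degree in $U(\rho)$ satisfy

$$\sum_{n<\varepsilon l}|d_n|\rho^n\le\theta^{-\varepsilon l}U(\theta\rho)\le\theta^{-\varepsilon l}(1+y/2)^l\le(1+y)^l.$$

The terms of high degree satisfy

$$\sum_{n\ge l}|d_n|\rho^n\le(6\rho)^lU(1/6)\le(7\rho)^l\le(7\rho)^3\le y.$$

Consequently,

$$\sum_{\varepsilon l\le n<l}|d_n|\rho^n\ge(1+2y)^l-(1+y)^l-y\ge(l-1)y\ge\eta\rho^2/2.$$

Only even $n\ge2$ contribute to this sum, and $\sum_{n\ge2}\rho^n\le2\rho^2$. Hence one of these indices has $|d_n|\ge\eta/4$. By (10), $[t^l]G^{l-n}=(l-n)d_n/l$, which completes the proof. ∎

### C.3 Large Coefficients of Every Odd Order

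Define $A_l(p)=\sup_{G\in\mathcal G(p)}|[t^l]G|$.

**Lemma C.3.** *There is an absolute constant $c_1\in(0,1)$ such that $A_l(p)\ge(c_1|p|)^{l-1}$ for every odd $l$ and every finite positive sequence $p$.*

*Proof.* We first derive an inequality for splitting a network in two. Let $p$ be the concatenation of non-empty sequences $p'$ and $p''$. Take $G\in\mathcal G(p')$ and $H\in\mathcal G(p'')$. For $|\mu|\le1$, the function $H(\mu G(t))$ lies in $\mathcal G(p)$. Its coefficient of $t^l$ is the polynomial

$$\sum_{j=1}^l\mu^j\,\big([t^j]H\big)\big([t^l]G^j\big),$$

which is therefore bounded by $A_l(p)$ for $\mu\in[-1,1]$. Applying Bernstein's inequality and taking the supremum over $H$ gives

$$A_l(p)\ge3^{-l}A_j(p'')\,\big|[t^l]G^j\big|,\qquad1\le j\le l.\tag{17}$$

By (16), $A_1\ge1$ for every sequence. Taking $j=1$ in (17) gives $A_l(p)\ge3^{-l}A_l(p')$. Taking $j=l$ and $G=G_{p'}$ gives $A_l(p)\ge3^{-l}A_l(p'')$. At most two such steps isolate any single entry $p_i$. Together with (15) and Lemma A.1(3), this shows that, for odd $l\ge3$ and every $i$,

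$$A_l(p)\ge9^{-l}A_l((p_i))\ge9^{-l}\sqrt2\,(\sqrt2\,\kappa)^{-l}\pi^{-l-1}p_i^{l-1}\ge(c_0p_i)^{l-1},\tag{18}$$

where $c_0>0$ is an absolute constant.

Let $\eta=\nu/9$, which is at most $1$ by Lemma A.1. Take $\varepsilon$ from Lemma C.2 and set

$$c_1=\min\{c_0/\sqrt3,\;(\eta/44)^{1/\varepsilon}\}.$$

We use induction over odd $l$, simultaneously for all $p$. The case $l=1$ has been shown. Let $l\ge3$. If some $p_i^2\ge|p|^2/3$, the claim follows from (18).

Otherwise, let $p'$ be the shortest initial segment with $|p'|^2\ge|p|^2/3$. Then $|p'|^2<2|p|^2/3$, so the remaining segment has $|p''|^2\ge|p|^2/3$. Set

$$\lambda=3|p'|\ge|p|,\qquad\tilde G(t)=\lambda G_{p'}(t/\lambda).$$

By Lemma C.1 and (16), $\tilde G$ satisfies the hypotheses of Lemma C.2. Hence there is an even $n\in[\varepsilon l,l)$ such that, with $j=l-n$,

$$\big|[t^l]G_{p'}^{\,j}\big|=\lambda^n\big|[t^l]\tilde G^j\big|\ge|p|^n\frac\eta{4l}.$$

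The integer $j$ is odd and smaller than $l$. By (17), the induction hypothesis, and $l\le2^l$,

$$\begin{aligned}A_l(p)&\ge3^{-l}\Big(\frac{c_1|p|}{\sqrt3}\Big)^{j-1}|p|^n\frac\eta{4l}\\&\ge(c_1|p|)^{l-1}\Big(\frac{c_1^{-\varepsilon}\eta}{44}\Big)^l\\&\ge(c_1|p|)^{l-1}.\qquad∎\end{aligned}$$

### C.4 Proof of Theorem 3.1

**The upper bound.** Since $|\sigma(x)|\le|x|$, we have $|L^i(y)|\le w_i|y|+\beta_i$. Thus $|f|\le B$ on $[-1,1]^d$. Now (5) follows from (8), $R\le3Q$, and $2\cdot3^{\gamma-1}\le3^\gamma$.

**The term $B$ in the lower bound.** Use one neuron in each layer, with bias $\beta_i$. Give the first neuron the weight vector $w_1(1,\dots,1)/\sqrt d$, and give each later neuron the weight $w_i$. At the input $(1,\dots,1)$, their values satisfy $y_i=\sigma(w_iy_{i-1}+\beta_i)$, where $y_0=\sqrt d$.

For $x\ge0$, we have $\sigma(x)=x-x/(1+e^x)\ge x-1$. Since $\beta_i\ge4$, it follows that $y_i\ge w_iy_{i-1}+\frac34\beta_i$. Therefore $y_m\ge\frac34B$.

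**The term $E_\gamma$ when $\gamma Q<1$.** Here $E_\gamma=P$. Applying Lemma C.1 to $G_p$ gives $f\in\mathcal F$ with $\|Df(0)\|\ge P/\sqrt2$.

**The term $E_\gamma$ when $\gamma Q\ge1$.** Let $l$ be the odd member of $\{k+1,k+2\}$, so that $\gamma\le l<\gamma+2$. Choose $G\in\mathcal G(p)$ with $|[t^l]G|\ge A_l(p)/\sqrt2$, and take $f$ and $F$ from Lemma C.1. Lemma C.3 and (7) give

$$|F^{(l)}(0)|\ge\tfrac12\,l!\,P(c_1Q)^{l-1},\qquad\sup|F^{(l+1)}|\le(l+1)!\,P(3Q)^l.$$

Set

$$\delta=\frac{(c_1/3)^{l-1}}{24(l+1)Q}.$$

The two estimates imply that $|F^{(l)}|\ge\frac14\,l!\,P(c_1Q)^{l-1}$ on $[0,2\delta]$. This interval lies in $[0,1]$, because $(l+1)Q\ge\gamma Q\ge1$.

Consider the forward difference of $F^{(k)}$ at zero, with step $\delta$ and order $l-k\in\{1,2\}$. It equals $\delta^{l-k}F^{(l)}(t)$ for some $t\in[0,2\delta]$. By Definition 2.1 with $j=k$, its modulus is at most $2\|f\|_{\mathrm{Lip}(\gamma)}\delta^\alpha$. Hence

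$$\|f\|_{\mathrm{Lip}(\gamma)}\ge\tfrac18\,l!\,c_1^{l-1}(Q\delta)^{l-\gamma}\,PQ^{\gamma-1}.$$

We have $(c_1/144)^l\le Q\delta\le1$, $0\le l-\gamma<2$, and $l!\ge(l/e)^l\ge e^{-l}\gamma^{\gamma-1}$. Therefore,

$$\|f\|_{\mathrm{Lip}(\gamma)}\ge\frac18\Big(\frac{c_1^3}{144^2e}\Big)^lP(\gamma Q)^{\gamma-1}.$$

Since $l\le3\gamma$, the right side is at least $c^\gamma E_\gamma$ for an absolute constant $c>0$. ∎

### C.5 Proof of Proposition 3.3

In this proof, implicit constants depend only on $\sigma$ and the order of differentiation. For $K=\max\{3,k+3\}$, the activation has type $(\kappa,\Lambda,K)$ for some $\Lambda$. The upper bound is then (14).

For the lower bound, define $\mathcal G(p)$ and $A_l(p)$ using $\sigma$, now allowing all real $b_i$. Equations (15)–(17) and the network construction in Lemma C.1 are unchanged. We claim that $A_l(p)\gtrsim|p|^{l-1}$ for each odd $l$.

The function $\sigma'$ is bounded and non-constant, so it is not a polynomial and $\sigma^{(l)}\not\equiv0$. The first inequality in (18) therefore gives $A_l(p)\gtrsim p_i^{l-1}$ for every $i$. This proves the claim when some $p_i^2\ge|p|^2/3$.

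Otherwise, split $p$ as in Lemma C.3. For $l\ge3$, (16) gives $|[t^l]G_{p'}^{\,l-2}|=(l-2)\nu|p'|^2$. The claim follows by induction from (17) with $j=l-2$.

Taking $l$ to be the odd member of $\{k+1,k+2\}$, we obtain a network with $|F^{(l)}(0)|\gtrsim PQ^{l-1}$. By (7), $\sup|F^{(l+1)}|\lesssim PQ^l$. Thus $|F^{(l)}|\gtrsim PQ^{l-1}$ on $[0,2\delta]$ when $\delta$ is a sufficiently small fixed multiple of $1/Q$. The forward difference used in Appendix C.4 shows that the $\alpha$-Hölder constant of $F^{(k)}$ is at least a constant multiple of $PQ^{l-1}\delta^{l-\gamma}\asymp PQ^{\gamma-1}$. ∎

## D Proof of Corollary 3.4

We may assume that $\ell>0$. Set $r=1/(2R)$ and $M=\omega/R$, so that $M/r=2\omega$. Complexification preserves operator norms between Euclidean spaces. By (7), the Taylor series of $f$ at $h_0$ extends $f$ holomorphically to the complex ball of radius $r$ about $h_0$. On this ball,

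$$|f|\le|f(h_0)|+\sum_{j\ge1}PR^{j-1}r^j=M.$$

Let $n\le N$. Apply Cauchy's estimate $n-1$ times, reducing the radius by $r/(2N)$ each time. On the ball of radius $r/2$, this gives

$$|V_{a_1}\cdots V_{a_n}I|\le M(4N\omega)^{n-1}|a_1|\cdots|a_n|,\qquad a_1,\dots,a_n\in\mathbb R^v.$$

The projective norm of $S_n$ is at most $\ell^n/n!$. Hence that of $\lambda_n$ is at most the coefficient of $z^n$ in $-\log(2-e^{\ell z})$. This series has non-negative coefficients and is less than $1$ at $z=1/(3\ell)$. Thus the projective norm of $\lambda_n$ is at most $(3\ell)^n$.

Set $z_0=1/(24N\omega\ell)>1$. For complex $z$ with $|z|<z_0$, the vector field $g_z=\sum_{n\le N}z^n\bar f(\lambda_n)$ satisfies

$$|g_z|\le3M\ell|z|\sum_{n\ge1}(12N\omega\ell|z|)^{n-1}\le6M\ell|z|<\frac r{2N}$$

on the ball of radius $r/2$. Its flow from $h_0$ therefore stays in this ball up to time $1$. The solution of (1) driven by $zX$ also stays there, as it moves a distance of at most $M\ell|z|$. Both endpoints depend holomorphically on $z$, and their difference $\Delta(z)$ satisfies $|\Delta(z)|\le7M\ell z_0$.

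Iterating (1) shows that the endpoint of the controlled equation has Taylor series $\bar f(\sum_nz^nS_n)(h_0)$, where $\bar f(1)=I$. Since each $\lambda_n$ is a Lie polynomial, the algebra homomorphism extending $a\mapsto V_a$ sends $\sum_{n\le N}z^n\lambda_n$ to differentiation along $g_z$. The endpoint of the flow therefore has Taylor series $\bar f(\exp\sum_{n\le N}z^n\lambda_n)(h_0)$.

As $S=\exp\sum_n\lambda_n$, these two series agree through degree $N$. So $\Delta$ has a zero of order at least $N+1$ at the origin, and the Schwarz lemma gives

$$|h_T-\tilde h_1|=|\Delta(1)|\le7M\ell z_0^{-N}=\frac{7\omega\ell}{R}(24N\omega\ell)^N.\qquad∎$$
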